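# ACCELERATION UNDER ARBITRARY SWITCHING: THE EXACT RATE FOR SPECTRALLY EQUIVALENT HESSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum is often expected to lose its advantage when the Hessian changes at every step. We show that a polynomial advantage survives any fixed relative amount of change, and we compute it. We consider quadratics with a common minimizer whose Hessians switch arbitrarily, without commuting, between $(1-\delta)H$ and $(1+\delta)H$. Here $\delta<1$ is known, and $H$ is unknown with spectrum in a known interval of condition number $\kappa\ge9$. Over all deterministic gradient methods in unrestricted dimension, the optimal linear rate is exactly $e^{-\Gamma}$, where $\Gamma$ is a value of the Green function of the convex hull of two discs. Within absolute constants, $\Gamma$ equals $(1-\delta)\kappa^{-p}$, with $p=\pi/(2\pi-2\arcsin\delta)<1$. The order $\sqrt\kappa$ therefore survives exactly when $\delta=O(1/\log\kappa)$, whereas constant-parameter heavy ball requires $\delta=O(\kappa^{-1/2})$. The optimal method retains all past velocities with fixed weights. If $\delta>0$ is fixed and the Hessian is held for known blocks of $h\le\sqrt\kappa$ queries, the complexity is $h(\kappa/h^2)^p$ up to logarithmic factors. A fixed linear block followed by a full reset needs order $\kappa/h$.

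## 1 INTRODUCTION

A velocity records curvature that the optimizer has already met. That record becomes unreliable when data are reweighted, a preconditioner is updated, or the links of a network fluctuate. Erasing it is safe but slow. We ask: *how much acceleration can any method keep when the Hessian switches arbitrarily, and how much does it gain if the switches are spaced apart?*

Our starting point is the study of restarted heavy ball by Anonymous (2027). For rules that share an eigenbasis, it finds the shortest stable restart interval and shows that keeping a fraction of the velocity improves a lower-order term. It leaves changing eigenvectors and noncommuting preconditioners open. We treat changing eigenvectors and optimize over all deterministic methods.

Earlier work describes two extremes. With unrestricted changes, acceleration fails for variable preconditioning (Knyazev & Lashuk, 2007) and for time-varying networks (Kovalev et al., 2021). If changes of a network are detected and at least $h$ rounds apart, restarts give order $\sqrt\kappa+\kappa/h$ (Dvinskikh et al., 2026). At the other extreme, classical accelerated iterations tolerate relative errors that shrink with the condition number (Golub & Overton, 1988). Retuning momentum trades speed for tolerance (Lessard et al., 2016; Cyrus et al., 2018). We know of no earlier bound of order $\kappa^{1-c}$ for adversarial changes of a fixed relative size.

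**Contributions.** First, we find the exact minimax rate when the Hessians may switch at every step within a fixed relative band. Second, we estimate this rate within absolute constants, which locates the thresholds for full acceleration and for any unbounded gain. Third, we determine, up to logarithms, the benefit of holding each Hessian for a known interval. Retention across boundaries then gives a polynomial saving. The upper bound for switching at every step also applies to variable preconditioners and fluctuating network weights.

Several ingredients are classical. Conformal maps give optimal iterations for a fixed matrix with complex spectrum (Eiermann & Niethammer, 1983; Azizian et al., 2020) and optimal robustness margins in control (Khargonekar & Tannenbaum, 1985). Our stability proof is a small-gain argument (Zames, 1966). Fractional-order feedback with a constant phase margin goes back to Bode (1945), and Yarotsky (2025) uses contours with corners for stochastic gradient descent. The new points are that this design is exactly optimal for switching *symmetric* matrices, and the law governing the switching interval.

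## 2 Model and scope

Fix $0<\mu<L$ with $\kappa=L/\mu\ge9$, and $0\le\delta<1$. An instance consists of a point $x_\star\in\mathbb R^d$ and symmetric matrices satisfying

$$\mu I\preceq H\preceq LI,\qquad (1-\delta)H\preceq H_t\preceq(1+\delta)H\quad(t\ge0). \tag{1}$$

Query number $t$, made at any point $x$, returns $H_t(x-x_\star)$. The instance has *switching interval* $h$ if $H_t$ is constant on each block $\{jh,\dots,jh+h-1\}$. Write $e_t=x_t-x_\star$ and

$$K=\frac{1+\delta}{1-\delta},\qquad \theta=\arcsin\delta,\qquad p=p(\delta)=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1). \tag{2}$$

Let $E_N(h)$ be the infimum, over deterministic methods with $N$ queries, of the worst ratio $\|e_N\|/\|e_0\|$ over all instances and dimensions.

**Scope and information.** A method knows $\mu,L,\delta,h$ and its starting point, but not $H$. It may adapt to its observations and query outside their span. The lower bounds use dimension $2N+2$. The upper bounds hold in every dimension, even if each matrix is chosen after the iterate is seen.

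## 3 Switching at every step: the exact rate

Define

$$\Omega=\bigcup_{\lambda\in[\mu,L]}\{z\in\mathbb C:\ |z-\lambda|\le\delta\lambda\},$$

the convex hull of its two end discs. Let $\Psi(w)=cw+O(1)$, with $c>0$, map $|w|>1$ conformally onto the exterior of $\Omega$. Put $a(z)=\Psi(-1/z)$. By symmetry, $a$ has real Laurent coefficients and a unique zero $\rho\in(0,1)$. The number $\Gamma=\log(1/\rho)$ is the value at $0$ of the Green function of the exterior of $\Omega$, with pole at infinity.

Set $\alpha=\rho/c$ and define weights $\beta_j$ by

$$-\frac{\alpha z\,a(\rho z)}{1-z}=1-\sum_{j\ge1}\beta_jz^j .$$

With $g_t=H_te_t$, the method is

$$v_{t+1}=\sum_{j=1}^{t}\beta_jv_{t+1-j}-\alpha g_t,\qquad x_{t+1}=x_t+v_{t+1}. \tag{3}$$

At $\delta=0$ only $\beta_1$ is nonzero, and (3) is the optimally tuned method of Polyak (1964).

**Theorem 1 (Exact minimax rate).** *For every $N$, $E_N(1)\ge\rho^N$. For $N\ge2/\Gamma$, method (3) satisfies*

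$$\|e_N\|\le221\sqrt\kappa\,N^5\rho^N\|e_0\|$$

*on every instance (1). Hence $E_N(1)^{1/N}\to\rho$.*

**Why the rate is attained.** The characteristic function $a(\rho z)$ avoids $\Omega$ throughout $|z|<1/\rho$. In each eigenmode of $H$, the gain from a relative perturbation back to the error is therefore less than $1/\delta$. This bound is unaffected by how the perturbation varies in time or mixes the modes. Appendix A gives the proof.

**Why no method is faster.** Every $H_t$ has real spectrum, so lower bounds for complex spectra do not apply directly. We construct $H$ so that, at every time, the explored and unexplored subspaces are nearly orthogonal in the $H$ inner product. A symmetric change of relative size $\delta$ makes them exactly orthogonal. The next answer then reveals only one new coordinate. The quantity being controlled is the angle between past and future of Helson & Szegő (1960). Appendix B gives the construction.

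**Theorem 2 (Acceleration exponent).** *For all $\kappa\ge9$ and $0\le\delta<1$,*

$$\tfrac1{18}(1-\delta)\kappa^{-p}\le\Gamma\le21(1-\delta)\kappa^{-p}.$$

The exponent is the usual one for a corner of half-angle $\theta$ in potential theory. Appendix C proves the uniform estimate.

**Reading the exponent.** If curvature can vary by a factor $K=2$, $3$, $10$ or $100$, then $p$ is about $0.56$, $0.60$, $0.72$ or $0.89$. Two thresholds follow as $\kappa\to\infty$.

- Since $p-\frac12\asymp\delta$, we have $\Gamma\asymp\kappa^{-1/2}$ exactly when $\delta=O(1/\log\kappa)$.
- Gradient descent with the best constant step contracts by $(K\kappa-1)/(K\kappa+1)$. The gain over it is of order $\kappa^{1-p}$, and $1-p\asymp K^{-1/2}$. This gain tends to infinity exactly when $K=o(\log^2\kappa)$.

**Proposition 3 (Limit of constant-parameter heavy ball).** *Let $\delta>0$. Suppose heavy ball with constants $\alpha>0$ and $0\le\beta<1$, started at rest, converges on every instance with $h=1$. Then its asymptotic factor $s$ on the fixed quadratic of curvature $\mu$ satisfies $1-s<2/(\delta\kappa)$.*

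Thus constant-parameter heavy ball has exponent $1$ at every fixed $\delta>0$. The proof is in Appendix D.

## 4 Holding the Hessian: the value of an interval

Let $N_\varepsilon(h)$ be the least $N$ with $E_N(h)\le\varepsilon$.

**Theorem 4 (Switching-interval law).** *Fix $\delta\in(0,1)$. There are constants $c_\delta,C_\delta>0$ such that, for every integer $1\le h\le\sqrt\kappa$, every $0<\varepsilon\le\frac12$, and $k=\kappa/h^2$,*

$$c_\delta\,\frac{h\,k^{p}}{\log(ek)}\,\log\frac1\varepsilon\ \le\ N_\varepsilon(h)\ \le\ C_\delta\,h\,k^{p}\log\frac{ek}{\varepsilon}.$$

*The lower bound also holds if constancy on blocks is replaced by the slow-drift condition*

$$-\tfrac{2\delta}{h}H\preceq H_{t+1}-H_t\preceq\tfrac{2\delta}{h}H. \tag{4}$$

**The two constructions.** For the upper bound, each block applies a polynomial that reduces the condition number to order $k$ without increasing $\delta$. Method (3) then runs across blocks. For the lower bound, one symmetric matrix must resist $h$ adaptive queries. We remove all long-range coupling from a window of $h$ coordinates and show that this fits within the band (1). Appendix E proves both bounds.

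**What retention is worth.** Suppose a method repeats a fixed linear block and then resets fully. Each block applies a polynomial $P$ of degree at most $h$ with $P(0)=1$. Chebyshev's extremal property gives

$$\max_{[\mu,L]}|P|\ge 1/T_h\!\left(\tfrac{\kappa+1}{\kappa-1}\right)\ge e^{-2h^2/(\kappa-1)}.$$

Such a method needs order $hk\log(1/\varepsilon)$ queries. Retention across boundaries saves the factor $k^{1-p}$, up to logarithms. On the other hand, no bounded interval improves the exponent $p$. Reaching exponent $\frac12$ requires $h\ge\kappa^{1/2-o(1)}$.

## 5 Nonlinear losses, preconditioners and networks

**Corollary 5.** *Method (3) converges with asymptotic factor at most $\rho$ in each of these settings.*

1. *The answers are gradients of $C^2$ functions $f_t$ with a common minimizer, and $(1-\delta)H\preceq\nabla^2f_t\preceq(1+\delta)H$ everywhere, with $H$ as in (1).*
2. *The answers are $P_tAe_t$, where $A,P\succ0$, the spectrum of $PA$ lies in $[\mu,L]$, and the symmetric preconditioners satisfy $(1-\delta)P\preceq P_t\preceq(1+\delta)P$.*
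3. *The answers are $H_tx_t$, where $H_t$ is the Laplacian of a connected graph whose edge weights vary arbitrarily within factors $1\pm\delta$ of fixed positive values. The nonzero eigenvalues of the reference Laplacian lie in $[\mu,L]$. The limit is the initial average, and each step uses one communication round.*

These statements, proved in Appendix F, are upper bounds only. They are consistent with the impossibility results in Section 1, which do not confine the changes to a fixed band.

## 6 Discussion

Under bounded relative switching, the size of the change sets the acceleration exponent. The time between changes sets the scale at which that exponent begins to apply.

The rate in Theorem 1 is exact, but Theorem 4 leaves a logarithmic gap. The lower bounds concern deterministic methods. Method (3) stores every past velocity, and we have not determined the least sufficient memory. Corollary 5 needs a fixed reference matrix, so it covers neither general nonquadratic reference losses nor adaptive preconditioners that leave every fixed band. Moving minimizers are also outside the model.

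## AI USE STATEMENT

This paper was produced by an AI system. Its proofs have not been machine-checked, and it reports no experiments.

## A PROOF OF THE UPPER BOUND IN THEOREM 1

### A.1 Distance from the uncertainty set

Loewner's distortion theorem for univalent functions on $|w|>1$ gives $|\Psi'(w)|\ge c(1-|w|^{-2})$ (Duren, 1983). The constant $c$ is the capacity of $\Omega$. Since $\Omega\supset[\mu,L]$, we have $c\ge(L-\mu)/4\ge L/8$. Pulling back a shortest segment from $\Psi(w)$ to $\Omega$ yields

$$\operatorname{dist}(\Psi(w),\Omega)\ge c\int_1^{|w|}(1-s^{-2})\,ds\ge\tfrac L8\log^2|w|. \tag{5}$$

### A.2 The weighted gain

Put $\varphi(z)=a(\rho z)$ and

$$y_t=H^{1/2}e_t,\qquad n_t=H^{-1/2}(H_t-H)e_t.$$

By (1), $\|n_t\|\le\delta\|y_t\|$. Write $e(z)=\sum_te_tz^t$, and likewise for the other sequences. The velocities have generating function $(1-z)e(z)-e_0$. Hence (3) is the formal identity $\varphi e-\varphi e_0/(1-z)=g$. Multiplying by $H^{1/2}$ gives

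$$(\varphi-H)\,y=Hn+\frac{\varphi\,y_0}{1-z}. \tag{6}$$

Therefore $y=Rn+R_0y_0$, where

$$R=H(\varphi-H)^{-1},\qquad R_0=\frac{\varphi(\varphi-H)^{-1}}{1-z}.$$

Both functions are analytic on $|z|<1/\rho$, because $\varphi$ avoids $\Omega$ and $\varphi(1)=0$. The singularities at $0$ are removable.

Let $r=e^{\Gamma-1/N}$. Since $N\ge2/\Gamma$, we have $r-1\ge1/N$. On $|z|=r$, (5) gives

$$|\varphi(z)-\lambda|\ge\delta\lambda+\frac{L}{8N^2}\qquad(\lambda\in[\mu,L]).$$

Diagonalizing $H$, we obtain on this circle

$$1-\delta\|R\|\ge(1+8N^2)^{-1},\qquad \|R_0\|\le N(1+8N^2).$$

Set $Y^2=\sum_{t\le N}r^{2t}\|y_t\|^2$. The coefficients $y_0,\dots,y_N$ depend only on $n_0,\dots,n_N$. Truncating $n$ and applying Parseval's identity on $|z|=r$ gives

$$Y\le\delta\sup\|R\|\,Y+\sup\|R_0\|\,\|y_0\|.$$

Thus $Y\le81N^5\|y_0\|$. Since $r^{-N}=e\rho^N$,

$$\|y_N\|\le221N^5\rho^N\|y_0\|. \tag{7}$$

Passing from $y$ to $e$ costs at most $\sqrt\kappa$. ∎

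## B PROOF OF THE LOWER BOUND IN THEOREM 1

In Appendices B.1 and B.2, $\rho\in(0,1)$ is arbitrary. Let $u_1,u_2,\dots$ be the standard basis of $\ell^2(\mathbb N)$, and let $\xi=(\rho^j)_{j\ge1}$. Define

$$V=\operatorname{span}(u_1,\dots,u_N,\xi),\qquad O_t=\operatorname{span}(u_1,\dots,u_t,\xi),$$

$$F_t=\{f\in V:\ f_1=\dots=f_{t+1}=0\}.$$

We identify symmetric operators on $V$ with their bilinear forms, and write $B(x)=B(x,x)$.

### B.1 One coordinate per query

**Lemma 6.** *Suppose $H,H_0,\dots,H_{N-1}$ satisfy (1) on $V$, and*

$$H_t(o,f)=0\qquad(o\in O_t,\ f\in F_t,\ 0\le t<N). \tag{8}$$

*Then every deterministic method has $\|e_N\|\ge\rho^N\|e_0\|$ on some isometric embedding of this instance in $\mathbb R^{2N+2}$.*

*Proof.* We use the standard resisting rotation (Nemirovsky, 1992). Take $x_0=0$. For an isometry $U:V\to\mathbb R^{2N+2}$, put $x_\star=U\xi$ and replace $H_t$ by $UH_tU^T+\mu(I-UU^T)$. Treat $H$ in the same way. This preserves (1), (4) and the switching interval.

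Let $z_0,\dots,z_{N-1}$ be the queries, and let $z_N$ be the output. After seeing $z_t$ with $t<N$, choose the unit vector $Uu_{t+1}$ orthogonal to $z_0,\dots,z_t$ and to the earlier choices. Choose the image of the last orthonormal basis vector of $V$ in the same way after seeing $z_N$. Then

$$U^Tz_t\in\operatorname{span}(u_1,\dots,u_t)\qquad(0\le t\le N).$$

In particular $U^Tz_t-\xi\in O_t$. By (8), $H_t(U^Tz_t-\xi)$ lies in $\operatorname{span}(u_1,\dots,u_{t+1})$. Each answer therefore depends only on choices already made, so the construction is consistent. Finally,

$$\|z_N-x_\star\|^2\ge\sum_{j>N}\rho^{2j}=\rho^{2N}\|\xi\|^2.\qquad∎$$

### B.2 Making past and future orthogonal

Write $\hat x(\omega)=\sum_jx_je^{-ij\omega}$. Integrals over $\omega$ use the normalized measure on $[-\pi,\pi]$.

**Lemma 7.** *Let $b(z)=\sum_{m\ge-1}b_mz^m$ have real coefficients, be analytic on $0<|z|<1$ and continuous up to $|z|=1$, and satisfy $b(\rho)=0$. Suppose $\lambda(\omega)$ is continuous, positive and even, with*

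$$|b(e^{i\omega})-\lambda(\omega)|\le\delta'\lambda(\omega),\qquad\delta'<1.$$

*Define $B(x,y)=\int\lambda\,\hat x\,\overline{\hat y}$ on $V$. For each $t$ there is a symmetric form $B_t$ with $(1-\delta')B\preceq B_t\preceq(1+\delta')B$ and $B_t(O_t,F_t)=0$.*

*Proof.* Extend sequences by zero to $j\le0$, and put $(Ax)_j=\sum_mb_mx_{j+m}$. The vector $Au_l$ vanishes beyond coordinate $l+1$. Also $(A\xi)_j=\rho^jb(\rho)=0$ for $j\ge2$. Thus, for $o\in O_t$ and $f\in F_t$,

$$0=\langle Ao,f\rangle=\int b(e^{i\omega})\,\hat o\,\overline{\hat f}.$$

Subtracting this from $B(o,f)$ and applying Cauchy–Schwarz gives

$$|B(o,f)|\le\delta'\sqrt{B(o)B(f)}.$$

Work in the inner product $B$. The singular value decomposition gives orthonormal bases $(o_i)$ of $O_t$ and $(f_i)$ of $F_t$ such that $B(o_i,f_j)=0$ for $i\ne j$, and $\sigma_i=B(o_i,f_i)\in[0,\delta']$. The planes $\operatorname{span}(o_i,f_i)$ are mutually orthogonal, and they are orthogonal to any unpaired basis vectors.

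On plane $i$, let $D$ be $-\sigma_i$ times the reflection exchanging $o_i$ and $f_i$. Let $D=0$ on the orthogonal complement of the planes. Then $D$ is self-adjoint with norm at most $\delta'$. Moreover $(I+D)o_i=o_i-\sigma_if_i$ is orthogonal to $F_t$. Take $B_t(x,y)=B((I+D)x,y)$. ∎

### B.3 Conclusion

Apply Lemma 7 with $b=a$ and $\delta'=\delta$. The map $a$ extends continuously to the unit circle, where its values lie in $\Omega$. Let $\lambda(\omega)$ minimize $|a(e^{i\omega})/\lambda-1|$ over $[\mu,L]$. The minimizer is unique, since the squared objective is strictly convex in $1/\lambda$. It is therefore continuous and even in $\omega$. The minimum is at most $\delta$, by the definition of $\Omega$.

Then $H=B$ and $H_t=B_t$ satisfy (1) and (8). Lemma 6 completes the proof. ∎

## C PROOF OF THEOREM 2

Let $G$ be the Green function, extended by zero on $\Omega$. It is subharmonic on $\mathbb C$, and it decreases when $\Omega$ is enlarged.

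### C.1 Lower estimate

The set $\Omega$ lies in $\{|\arg z|\le\theta,\ |z|\le2L\}$. Hence $G\ge\log2$ on $|z|=4L$. On the domain $\{|\arg(-z)|<\pi-\theta,\ |z|<4L\}$, compare $G$ with

$$(\log2)\operatorname{Re}\big[(-z/4L)^p\big].$$

This harmonic function vanishes on the straight sides and is at most $\log2$ on the arc. The maximum principle gives $G(-\mu)\ge(\log2)(4\kappa)^{-p}$.

The open disc with center $-\mu$ and radius $(2-\delta)\mu$ misses $\Omega$. Harnack's inequality gives

$$\Gamma\ge\frac{1-\delta}{3-\delta}\,G(-\mu)\ge\frac{(1-\delta)\kappa^{-p}}{18}.$$

### C.2 Upper estimate

Consider the closed lens $|\arg((z-\mu)/(L-z))|\le\theta$. Its points satisfy $|\arg z|\le\theta$ and lie in the disc with diameter $[\mu,L]$. For such a point, $\lambda=|z|^2/\operatorname{Re}z$ lies in $[\mu,L]$, and

$$|z-\lambda|=\lambda\,|\sin\arg z|\le\delta\lambda. \tag{9}$$

So the lens is contained in $\Omega$.

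The map $s(z)=((z-\mu)/(z-L))^p$ sends the exterior of the lens to the right half-plane, and sends $\infty$ to $1$. The Green function of the lens is therefore $\log|(1+s)/(1-s)|$. On $|z-\mu|=2\mu$,

$$|s|\le\Big(\frac2{\kappa-3}\Big)^p\le\min\{3^{-1/2},\,3\kappa^{-p}\}.$$

Since $2\operatorname{artanh}u\le2.3u$ for $0\le u\le3^{-1/2}$, we get $G\le7\kappa^{-p}$ on this circle.

For $\delta\le\frac12$, the maximum principle finishes the proof. For $\delta>\frac12$, also use $G=0$ on $|z-\mu|=\delta\mu$. Comparison on the annulus gives

$$\Gamma\le7\kappa^{-p}\,\frac{\log(1/\delta)}{\log(2/\delta)}\le21(1-\delta)\kappa^{-p}.\qquad∎$$

## D PROOF OF PROPOSITION 3

Identify $\mathbb R^2$ with $\mathbb C$ and take $H=LI$. Some symmetric reflection $R_t$ sends $e_t$ to $ie_t$; Anonymous (2027, Appendix D.1) uses the same device. The admissible choice $H_t=L(I+\delta R_t)$ gives $g_t=L(1+i\delta)e_t$.

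For curvature $\lambda$, the characteristic roots satisfy

$$z_1z_2=\beta,\qquad z_1+z_2=1+\beta-\alpha\lambda.$$

Order them so that $|z_1|\ge|z_2|$. Since $1$ is not a root, a start from rest excites $z_1$. Convergence at $\lambda=L(1+i\delta)$ thus forces $|z_1|<1$, and

$$\alpha L\delta=|\operatorname{Im}(z_1+z_2)|\le|z_1|-\beta/|z_1|<1-\beta.$$

At $\lambda=\mu$ we have $|z_1|=s$ and $|z_2|\le\sqrt\beta$. Hence

$$\alpha\mu=(1-z_1)(1-z_2)\ge(1-s)(1-\sqrt\beta)\ge\tfrac12(1-s)(1-\beta).$$

Combining the two inequalities proves the claim. ∎

## E PROOF OF THEOREM 4

Constants in this appendix depend only on $\delta$.

### E.1 Reducing the condition number without increasing the band

For $h=1$, use Theorems 1 and 2. Let $h\ge2$. Put $M=16/\delta$, $m=ML/h^2$, and $Y_m(x)=x/(1+x/m)$. With $T_h$ the Chebyshev polynomial, define

$$r(x)=\frac{1-T_h(1-x/L)}{T_h(1+m/L)-1},\qquad Q(x)=Y_m(x)\,(1+r(x)).$$

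Since $r(-m)=-1$, $Q$ is a polynomial of degree $h$, with $Q(0)=0$.

The Taylor coefficients of $T_h$ at $1$ are nonnegative, and $T_h''(1)=h^2(h^2-1)/3$. So the denominator of $r$ is at least $M^2/8$. For $x\in[0,2L]$ and $\zeta=x/m$, Markov's inequality places the numerator in $[0,\min\{2,M\zeta\}]$. Therefore

$$0\le r(x)\le\frac{16}M\,\frac{\zeta}{1+\zeta}=\frac{\delta\zeta}{1+\zeta}.$$

On the other hand,

$$\frac{Y_{Km}(x)}{Y_m(x)}=1+\frac{(1-1/K)\zeta}{1+\zeta/K}\ge1+\frac{\delta\zeta}{1+\zeta}.$$

Thus $Y_m\le Q\le Y_{Km}$ on $[0,2L]$.

The function $Y_m(x)=m-m^2/(m+x)$ is operator monotone. Setting $\widehat H=H(I+(1-\delta)H/m)^{-1}$, we obtain

$$(1-\delta)\widehat H=Y_m((1-\delta)H)\preceq Q(H_t)\preceq Y_{Km}((1+\delta)H)=(1+\delta)\widehat H.$$

The spectrum of $\widehat H$ lies in $[\mu/(1+\mu/m),\ m/(1-\delta)]$. This interval has condition number $(1+Mk)/(1-\delta)$, which is between $9$ and $Ck$.

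One block computes $Q(H_t)(x-x_\star)$ exactly. Its first query gives $g=H_t(x-x_\star)$, and each further query at $x+w$ gives $H_tw$ after subtracting $g$. Run (3), tuned to the new interval, with one such answer per block. By Theorems 1 and 2, $O(k^p\log(ek/\varepsilon))$ blocks suffice. ∎

### E.2 A reference form with long-range coupling

For the lower bound, set

$$\eta=\frac{\delta}{4\log(ek)},\qquad \delta'=\delta-2\eta,\qquad \theta'=\arcsin\delta',\qquad q=\frac1{p(\delta')}=2-\frac{2\theta'}\pi.$$

Since $\delta'\in[\delta/2,\delta)$, the exponent $q$ stays in a compact subset of $(1,2)$.

Let $\ell\ge2$ be chosen later, and now put $\rho=1-1/\ell$. We use a shifted Grünwald difference:

$$b(z)=\ell^{-q}/\rho-z^{-1}(1-z)^q,\qquad b(\rho)=0.$$

For $z=e^{i\omega}$ with $0<\omega<2\pi$,

$$-z^{-1}(1-z)^q=(2\sin(\omega/2))^q\,e^{i(\pi-\omega)\theta'/\pi}.$$

So $|\arg b|\le\theta'$ on the unit circle. As in (9), $\lambda(\omega)=|b|^2/\operatorname{Re}b$ satisfies the hypothesis of Lemma 7. Moreover,

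$$\ell^{-q}\le\lambda(\omega)\le C(\ell^{-q}+|\omega|^q)\qquad(|\omega|\le\pi). \tag{10}$$

Let $B$ and $B_t$ be the forms supplied by that lemma.

### E.3 Removing a window

For $x\in V$, define

$$d_j(x)=x_{j+1}-\rho x_j,\qquad S(x)=\sum_{j\ge1}d_j(x)^2.$$

Then $O_s=\{x\in V:\ d_j(x)=0\text{ for }j>s\}$. Also, $d_j(f)=0$ for $j\le s$ when $f\in F_s$.

Let $\xi^{(j)}$ have entries $\rho^{i-j-1}$ for $i>j$, and zero otherwise. Thus $d_i(\xi^{(j)})$ equals $1$ if $i=j$ and $0$ otherwise. Define the linear map

$$w_t(x)=\sum_{j=t+1}^{t+h-1}d_j(x)\,\xi^{(j)}\in F_t.$$

We claim that

$$B(w_t(x))\le C_1h^{2-q}S(x), \tag{11}$$

where we may take $C_1\ge1$. Put $\hat d(\omega)=\sum_{j=t+1}^{t+h-1}d_j(x)e^{-ij\omega}$. Then $|\hat w_t|=|\hat d|/|1-\rho e^{-i\omega}|$. Since $|1-\rho e^{-i\omega}|^2\ge c(\ell^{-2}+\omega^2)$, (10) gives

$$B(w_t(x))\le C\int|\omega|^{q-2}|\hat d|^2.$$

On $|\omega|\le1/h$, use $|\hat d|^2\le hS(x)$ and $q>1$. On the rest, use $|\omega|^{q-2}\le h^{2-q}$ and Parseval's identity. This proves (11).

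Set $\tau=\delta\eta h^{q-2}/(4C_1)$, and define

$$H=S+\tau B,\qquad H^{(t)}(x)=S(x)+\tau B_t(x-w_t(x)).$$

**The band.** By Young's inequality, the norm $B$ satisfies

$$(1-\eta)B(x)-\eta^{-1}B(w)\le B(x-w)\le(1+\eta)B(x)+2\eta^{-1}B(w).$$

By (11), $4\eta^{-1}\tau B(w_t(x))\le\delta S(x)$. Also $(1+\delta')(1+\eta)\le1+\delta$ and $(1-\delta')(1-\eta)\ge1-\delta$. Together these give

$$(1-\delta)H\preceq H^{(t)}\preceq(1+\delta)H.$$

**The chain condition.** Let $t\le s\le t+h-1$, $o\in O_s$ and $f\in F_s$. The sequences $d_j(o)$ and $d_j(f)$ have disjoint supports, so $S(o,f)=0$. Furthermore, $o-w_t(o)\in O_t$ and $f-w_t(f)\in F_t$, so these two vectors are $B_t$-orthogonal. Hence

$$H^{(t)}(O_s,F_s)=0\qquad(t\le s\le t+h-1). \tag{12}$$

Using $H^{(jh)}$ throughout block $j$ therefore gives switching interval $h$ and satisfies (8).

For slow drift, use instead

$$H_s=\frac1h\sum_{t=s-h+1}^{s}H^{(\max\{t,0\})}.$$

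Every summand satisfies the band, and by (12) it satisfies (8) at time $s$. The difference $H_{s+1}-H_s$ is $1/h$ times a difference of two matrices in the band. So (4) holds.

### E.4 Choosing the decay length

By (10) and $S\preceq4I$, we have $\tau\ell^{-q}I\preceq H\preceq C_2I$. Choose $\ell^q=\kappa\tau/C_2$. After scaling all forms by $L/C_2$, the spectrum of $H$ lies in $[\mu,L]$. For a constant $c\le1$,

$$\ell=h\,(c\eta k)^{p(\delta')}\ge\frac{c'\,h\,k^{p}}{\log(ek)}.$$

Here we used $p(\delta')\le1$ and $p-p(\delta')\le C/\log(ek)$.

If $\ell\ge2$, Lemma 6 gives a worst-case ratio of at least $\rho^N\ge e^{-2N/\ell}$. If the formula gives $\ell<2$, use a constant Hessian instead. Theorem 1 at $\delta=0$ then gives a ratio of at least

$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N\ge2^{-N}\ge e^{-2N/\ell}.$$

In both cases, accuracy $\varepsilon$ requires $N\ge(\ell/2)\log(1/\varepsilon)$. ∎

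## F PROOF OF COROLLARY 5

In setting 1, $\nabla f_t(x_t)=H_te_t$ with $H_t=\int_0^1\nabla^2f_t(x_\star+se_t)\,ds$. This matrix satisfies (1), and Appendix A allows it to depend on $x_t$.

In setting 2, put

$$H=P^{1/2}AP^{1/2},\qquad y_t=P^{1/2}Ae_t,\qquad n_t=(P^{-1/2}P_tP^{-1/2}-I)\,y_t.$$

Then $\|n_t\|\le\delta\|y_t\|$ and $P^{1/2}Ag_t=H(y_t+n_t)$. Multiplying the identity $\varphi e-\varphi e_0/(1-z)=g$ by $P^{1/2}A$ gives (6), and (7) follows as before.

In setting 3, every answer has zero mean, so (3) preserves the average. On the zero-mean subspace, the forms $\sum_{ij}w_{ij}(t)(x_i-x_j)^2$ satisfy (1). Each node updates using only its own history and one exchange with its neighbors. ∎
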